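# Entity Resolution over Infinite Universal Solutions: The Data Complexity of Merging Values under Anchored Tgds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the knowledge bases of Fagin, Kolaitis, Lembo, Popa, and Scafoglieri, equality-generating dependencies (egds) resolve entities and collect conflicting values into sets, which tuple-generating dependencies (tgds) then propagate. Their query answering algorithm requires a terminating chase. We determine the data complexity of conjunctive query answering when the chase is infinite and values are merged throughout it.

We assume that the tgds are *anchored*, a class that contains all linear tgds and all frontier-guarded tgds that propagate only entities. We also assume that egds cannot equate entities invented by recursion. The complexity then depends on how values are joined by the egds that merge values of recursive predicates. Without such joins, certain answers are computable in polynomial time. If only constants can witness the joins, as with similarity tests, the problem is 2EXPTIME-complete, already for linear tgds. It drops to EXPTIME-complete when tgds do not intersect the sets they propagate. Joins on nulls make the problem undecidable, and so do guarded tgds with a single functional attribute.

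## 1 Introduction

Entity resolution identifies the records that describe one object and reconciles what they say about it. Fagin et al. (2023) made this task part of the semantics of a knowledge base (KB). An egd on entities merges them globally into an equivalence class. An egd on values merges them locally into a set, and two sets join when they intersect. When the associated chase terminates, it yields the certain answers to conjunctive queries (CQs).

For many ontologies the chase does not terminate. Consider the tgds

- $(t_1)$ $\mathit{Person}(x)\to\exists y\ \mathit{Father}(x,y)\wedge\mathit{Person}(y)$
- $(t_2)$ $\mathit{Person}(x)\to\exists s,o\ \mathit{Surname}(x,s)\wedge\mathit{Origin}(x,o)$

and the egds

- $(s_1)$ $\mathit{Father}(x,y)\wedge\mathit{Surname}(x,s)\wedge\mathit{Surname}(y,s')\to s=s'$
- $(s_2)$ $\mathit{Surname}(x,s)\wedge\mathit{Surname}(y,s')\wedge\mathit{Sim}(s,s')\wedge\mathit{Origin}(x,o)\wedge\mathit{Origin}(y,o')\to o=o'$
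- $(s_3)$ $\mathit{Surname}(x,s)\wedge\mathit{Surname}(y,s)\wedge\mathit{Origin}(x,o)\wedge\mathit{Origin}(y,o')\to o=o'$.

Rule $s_1$ joins only entities, yet it gives a whole line of ancestors one infinite set of surnames. Rule $s_2$ joins values through a similarity predicate, which holds only of constants. It merges sets that lie arbitrarily far apart in the chase. Rule $s_3$ can also fire when two sets share nothing but a null.

Fagin et al. left open how to treat KBs whose universal solutions are all infinite, and pointed to rewriting and partial materialization as possible methods. Scafoglieri (2026) obtained a rewriting for linear tgds that do not interact with merges. We let tgds and value merges feed each other without bound. The three kinds of join illustrated above then lead to the following data complexities, provided that entity-egds are *shallow*. All terms are defined in Section 3.

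| Non-shallow value-egds | Copying tgds (e.g., DL-Lite inclusions) | Anchored tgds (e.g., linear) | Guarded tgds |
|---|---|---|---|
| join-free, like $s_1$ | in PTIME | in PTIME | undecidable |
| safe, like $s_2$ | EXPTIME-complete | 2EXPTIME-complete | undecidable |
| arbitrary | undecidable | undecidable | undecidable |

Our contributions are the following.

- For anchored tgds and join-free egds, we show that partial materialization works. A depth independent of the data suffices, even if queries and tgds join on nulls.
- For anchored tgds and safe egds, we give a decision procedure that handles infinite sets of nulls by local summaries.
- We prove matching lower bounds. They exclude, unconditionally, first-order and Datalog rewritings for some DL-Lite ontologies with safe egds.
- We show that decidability is lost if safety is dropped, or if anchored tgds are replaced by guarded ones.

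Section 2 recalls the semantics, and Section 3 states the main theorem. Section 4 builds the model on which the proofs operate. Sections 5 and 6 contain the upper and lower bounds. Sections 7 and 8 discuss earlier work and remaining questions.

## 2 Basic Notions

We follow Fagin et al. (2023).

**Syntax.** Each position of a predicate, each variable, and each constant has type *entity* or *value*. A KB $\mathcal K=(\mathcal T,D)$ consists of a finite set $\mathcal T$ of rules, the TBox, and a finite set $D$ of ground atoms.

A tgd has the form $\phi(\mathbf x)\to\exists\mathbf y\,\psi(\mathbf x,\mathbf y)$, with no constants in $\psi$. Its *frontier* variables are those that occur on both sides. It is *linear* if its body is one atom, and *guarded* if some body atom contains all body variables. An egd $\phi(\mathbf x)\to y=z$ is an *entity-egd* or a *value-egd* according to the type of $y$ and $z$.

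The relevant facts about built-in predicates such as $\mathit{Sim}$ are part of $D$. Built-in atoms occur in no tgd head and contain no equated variable.

**Semantics.** An *instance* is a possibly infinite set of facts. An entity position holds a class of an equivalence relation on entities and entity-nulls. A value position holds a non-empty, possibly infinite set of values and value-nulls.

An *assignment* maps the atoms of a conjunction to facts. All occurrences of an entity-variable must receive the same class. The occurrences of a value-variable must receive sets with a non-empty intersection. We call this class or intersection the *image* of the variable. Each occurrence of a constant must receive a set containing it. (As in Scafoglieri (2026), repeated occurrences of a value constant are matched separately.)

An instance satisfies an egd if every assignment of the body gives the same set to all occurrences of $y$ and $z$. It satisfies a tgd if, for every assignment of the body, some assignment of the head gives each frontier variable an image containing its image in the body. A *solution* satisfies $\mathcal T$ and has, for each $P(c_1,\dots,c_n)\in D$, a fact $P(T_1,\dots,T_n)$ with $c_i\in T_i$.

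A tuple of sets *dominates* another if it contains it componentwise. A *homomorphism* fixes constants, preserves types, and sends each fact to one dominated by a fact of the target. A solution is *universal* if it has a homomorphism to every solution.

**Queries.** An answer to a CQ $q$ is the tuple of images of its free variables under an assignment. A tuple $\mathbf T$ of non-empty sets of constants is *covered* in an instance if some answer dominates it. The set $\mathit{cert}(q,\mathcal K)$ consists of the maximal tuples that are covered in all solutions.

**Fact 1** (Fagin et al. 2023, Theorem 1). *If $\mathcal U$ is a universal solution, then $\mathit{cert}(q,\mathcal K)$ is the set of maximal tuples covered in $\mathcal U$.*

**Conventions.** We fix $\mathcal T$ and $q$, and write $N=|D|$. We regard an occurrence of a constant $c$ in a rule or query as an abbreviation for a fresh variable $u$ together with an atom $\mathit{Is}_c(u)$, where $\mathit{Is}_c(c)$ is added to $D$. This preserves certain answers: a solution can be expanded by interpreting $\mathit{Is}_c$ minimally, and conversely the new facts can be dropped.

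## 3 Anchored TBoxes

**Definition 1.** A tgd is *anchored* if some body atom, its *anchor*, contains all frontier variables, and no frontier value-variable occurs in another body atom. It is *copying* if, in addition, each frontier value-variable occurs only once in the anchor.

The rest of the body is unrestricted. Linear tgds are anchored. Inclusion dependencies are copying, and so are frontier-guarded tgds (Baget et al. 2011) whose frontier consists of entity-variables. This covers the positive inclusions of DL-Lite and $\mathcal{ELHI}$.

Fix an anchor for each tgd, and draw an edge from its predicate to every predicate in the head. A predicate is *recursive* if it is reachable from a cycle.

**Definition 2.** The *deep* entity positions form the least set that contains:

- the head positions of existential entity-variables in tgds whose anchor predicate is recursive;
- the head positions of every frontier entity-variable whose body positions are all deep.

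An entity-egd is *shallow* if each equated variable occurs at some position that is not deep. A value-egd is *shallow* if its equated variables occur only in atoms with non-recursive predicates. A TBox is *anchored* if its tgds are anchored and its entity-egds are shallow.

Some restriction on entity-egds is needed. On entities the semantics is the classical one without unique names, where inclusion and functional dependencies are already undecidable (Mitchell 1983; Chandra and Vardi 1985).

**Definition 3.** The *affected* value positions form the least set that contains:

- the head positions of existential value-variables;
- the head positions of every frontier value-variable whose body positions are all affected;
- all positions of the two equated variables of a value-egd, as soon as it contains one of them.

A value-egd is *join-free* if no value-variable is repeated in its body. It is *safe* if every repeated value-variable occurs at some unaffected position.

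**Example 1.** In the introduction, $t_1$ and $t_2$ are copying, and no egd is shallow. Rule $s_1$ is join-free. Rule $s_2$ is safe, since built-in positions are never affected. Rule $s_3$ is not safe.

By *DL-Lite inclusions* we mean below tgds of the forms $A(x)\to\exists y\,P(x,y)$, $\ P(x,y)\to A(y)$, and $P(x,y)\to P'(x,y)$.

**Theorem 1.** *Let $\mathcal T$ be a fixed anchored TBox and $q$ a fixed CQ.*

1. *If every non-shallow value-egd is join-free, then $\mathit{cert}(q,(\mathcal T,D))$ is computable in polynomial time.*
2. *If every non-shallow value-egd is safe, it is computable in doubly exponential time. If the tgds are also copying, it is computable in exponential time.*

*Moreover, there are fixed TBoxes without entity-egds, and fixed Boolean CQs, for which query answering is:*

3. *2EXPTIME-hard, with linear tgds and safe value-egds;*
4. *EXPTIME-hard, with DL-Lite inclusions and safe value-egds;*
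5. *undecidable, with DL-Lite inclusions and unrestricted value-egds;*
6. *undecidable, with guarded tgds and the single egd $P(x,y)\wedge P(x,z)\to y=z$, where $x$ is an entity-variable and $y,z$ are value-variables.*

The upper bounds place no condition on joins in queries or in shallow egds.

## 4 A Universal Model

Let $\mathcal T$ be anchored. We first lay out all facts that the tgds could produce, and then determine which of them exist and which values they hold.

**Definition 4.** Each node of the forest $F$ contains *slots*. A slot has a predicate, a *term* (an entity or entity-null) at each entity position, and a *cell* of its own at each value position.

Every atom of $D$ gives a root with one slot. Its terms are the entities of the atom, and each of its cells is *seeded* with the corresponding value.

For every slot $f$ and every tgd $r$ whose anchor has the predicate of $f$, the node of $f$ has a child $(f,r)$. This child has one slot per head atom, filled as follows.

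- A frontier entity-variable receives the term that $f$ has at the variable's first position in the anchor.
- An existential entity-variable receives a new entity-null.
- The cells of an existential value-variable are seeded with one new value-null, which is *born* at this node.
- Each cell of a frontier value-variable has as its *sources* the cells of $f$ at that variable's positions in the anchor.

Let $d_0$ be the number of predicates. The *core* consists of the $O(N)$ nodes of depth at most $d_0$. A slot of depth at least $d_0$ has a recursive predicate. So the core contains all slots with non-recursive predicates, together with the children they generate. A *core term* is a term that occurs in the core.

**Definition 5.** A *state* consists of a set of *active* nodes, an equivalence relation $\approx$ on terms, and a set of values and value-nulls for each cell, called its *content*.

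A *placement* of a conjunction maps its atoms to slots with the same predicates, so that the occurrences of each entity-variable receive equivalent terms. A *match* is a placement into active nodes together with, for each value-variable, a witness contained in the cells of all its occurrences.

A state is *closed* if the following hold.

- **(C1)** Roots are active, cells contain their seeds, and a cell with sources contains the intersection of their contents.
- **(C2)** If a match of the body of a tgd $r$ sends the anchor to $f$, then $(f,r)$ is active.
- **(C3)** In each match of an entity-egd, the terms of $y$ and $z$ are equivalent.
- **(C4)** In each match of a value-egd, all cells of $y$ and $z$ have the same content.

These are Horn conditions with finitely many premises. Hence there is a least closed state $S^*$, and everything in it has a finite derivation.

**Lemma 1.** *In $S^*$:*

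- *(a) cells of active nodes are non-empty;*
- *(b) cells at unaffected positions contain no nulls;*
- *(c) terms at non-deep positions of active slots are core terms, and so are any two distinct equivalent terms.*

*Proof.* For (a), a cell is either seeded or has sources. In the second case, the match that activates its node supplies a witness in all its sources. Part (b) follows by induction on derivations, since Definition 3 covers each way in which a null can enter a cell.

We prove both claims of (c) by simultaneous induction. Consider a non-deep position of a slot activated by (C2). If it holds an existential variable, the anchor predicate is non-recursive, so the node is in the core. If it holds a frontier variable, its term is equivalent to one at a non-deep position of an active slot, and is therefore a core term. Finally, (C3) relates only core terms because entity-egds are shallow. ∎

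Let $\mathcal U$ be the instance obtained from the active slots of $S^*$ by replacing terms with their classes and cells with their contents. Assignments to $\mathcal U$ are exactly those induced by matches in $S^*$. We accordingly say that a tuple is covered in a state if it is dominated by the classes and intersections that some match of $q$ gives to the free variables.

**Lemma 2.** *$\mathcal U$ is a universal solution.*

*Proof.* The database is satisfied by (C1), and the egds by (C3) and (C4). For a match of a tgd body, the child activated by (C2) gives the required assignment of the head, by (C1).

Let $\mathcal I$ be a solution. We define, top-down, a partial map $g$ from slots to facts of $\mathcal I$, and a partial map $h$ on constants and nulls that fixes constants. Send each root slot to a fact witnessing its atom. Suppose $g(f)$ is defined and some assignment of the body of $r$ sends the anchor to $g(f)$. Choose a corresponding assignment of the head, and let it define $g$ on $(f,r)$. Let $h$ send each null created there to an element of the image of its variable. In all other cases, leave $g$ undefined on $(f,r)$. By induction, $h$ sends each term of a slot $f$ into the corresponding class of $g(f)$.

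Now define a state. The active nodes are those on which $g$ is defined. Two terms are equivalent if they are equal or if $h$ sends them into one class. A cell of an active slot $f$ contains those $v$ for which $h(v)$ lies in the corresponding set of $g(f)$. All other cells contain everything.

This state satisfies (C1), because all body occurrences of a frontier value-variable lie in the anchor. Its matches induce assignments to $\mathcal I$, so it satisfies (C2)–(C4). It therefore contains $S^*$, which says that $h$ is a homomorphism from $\mathcal U$ to $\mathcal I$. ∎

By Fact 1, it remains to decide which tuples are covered in $S^*$.

## 5 Query Answering

### 5.1 Join-free egds

For $d>d_0$, let $F_d$ be $F$ cut off at depth $d$. Let $S_d^*$ be its least closed state, with (C2) required only for children that are present. Lemma 1 holds for $S_d^*$ with the same proof, so this state defines an instance $\mathcal U_d$ with $O(N)$ facts.

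**Theorem 2.** *Let $\mathcal T$ be anchored, with all non-shallow value-egds join-free. For every CQ $q$ there is a $d$ such that, for every database, the same tuples are covered in $\mathcal U_d$ and in $\mathcal U$.*

*Proof.* We first eliminate the contents of cells from the description of a state. A *control* on $F_d$ is a triple $C=(A,\approx,M)$. Here $A$ is a set of nodes, $\approx$ is an equivalence relation that is trivial outside the core terms, and $M$ is a set of pairs of core cells.

Two cells are *linked* by $C$ if they form a pair of $M$, or if some placement of a non-shallow value-egd into $A$ has both among the cells of $y$ and $z$. Let $S(C)$ be the state with active nodes $A$, equivalence $\approx$, and the least contents that satisfy the seed and source conditions and agree on linked cells.

Let $C^*$ consist of the active nodes and the equivalence of $S_d^*$, together with all pairs of core cells that have equal content in $S_d^*$. It is a control by Lemma 1(c). We claim that $S(C^*)=S_d^*$.

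By join-freeness and Lemma 1(a), each placement used to define a link extends to a match in $S_d^*$. Linked cells thus agree in $S_d^*$, and $S(C^*)\subseteq S_d^*$. Every match in $S(C^*)$ is consequently a match in $S_d^*$. This gives (C2) and (C3) for $S(C^*)$. It also gives (C4) for shallow egds, by the choice of $M$. The remaining links give (C4) for the other egds. So $S(C^*)$ is closed, and the claim follows.

Every closed state contains $S_d^*$. Therefore $\mathbf T$ is covered in $S_d^*$ if and only if the following holds for every choice of $\approx$ and $M$:

$$\text{for all }A,\text{ if }S(A,\approx,M)\text{ is closed, then it covers }\mathbf T.\tag{$*$}$$

Next we express $(*)$ in monadic second-order logic (MSO). Regard $F_d$ as a structure on its nodes and the constants of $D$. It has the child relation, labels that record which tgd and which slot of the parent created a node, and relations that give the atom of each root. Encode $\approx$, $M$, and $\mathbf T$ by further relations on core nodes and constants.

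A slot, a cell, a null, or an occurrence of a term is a node with a bounded index. Equality of terms is connectivity along copying steps and shared constants, which is MSO-definable. So placements and links are definable from $A$. A value $v$ lies in a cell $c$ of $S(C)$ exactly when $c$ belongs to every set of cells that contains those seeded with $v$ and is closed under sources and links. This is again MSO. Hence $(*)$ is expressed by one MSO sentence that depends only on $\mathcal T$ and $q$. Let $k$ be its quantifier rank.

We use two standard properties of MSO (see Makowsky 2004). There are finitely many theories of rank $k$ over a fixed finite relational signature. Also, replacing a rooted tree that is attached to a structure only by the edge into its root with another rooted tree of the same rank-$k$ theory preserves the rank-$k$ theory of the whole structure.

The subtree of $F_d$ at a node of depth $d_0+1$ depends only on $d$ and on the label of that node. There are finitely many labels. So there is an infinite set $J$ of depths, independent of $D$, on which the rank-$k$ theory of each of these subtrees is constant. For all $D$, $\mathbf T$, $\approx$, and $M$, statement $(*)$ then has the same truth value at every $d\in J$. Thus all $S_d^*$ with $d\in J$ cover the same tuples.

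Derivations are finite, so $S^*$ is the increasing union of the $S_d^*$. Since $\mathbf T$ is finite, it is covered in $S^*$ if and only if it is covered in $S_d^*$ for all large $d$. Any $d\in J$ therefore works. ∎

For fixed $d$, the state $S_d^*$ has polynomial size and can be computed by iterating (C1)–(C4). We then evaluate $q$, delete nulls, and keep the maximal tuples without empty components. This proves Theorem 1(1).

### 5.2 Safe egds

With safe egds, merges depend on which constants the cells contain. We will route all merges through a tree decomposition of polynomial width and summarize the movement of nulls in each bag.

**The tree.** Fix a tuple $\mathbf T$ and an equivalence $\approx$ that is trivial outside the core terms. Contract the core of $F$ into a single root. We call the nodes of the resulting tree *vertices*. The root has $O(N)$ children, and other vertices have boundedly many. Each $\approx$-class occurs in a connected set of vertices.

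The *trace* of a placement at a non-root vertex $t$ records which atoms are placed in the subtree of $t$. For each entity-variable of these atoms, it also records its class if that class occurs in $t$. By connectedness, this includes every variable shared with the remaining atoms.

A *constant match* of a non-shallow value-egd is a placement into active nodes together with constant witnesses for the repeated value-variables. Its trace additionally records the egd and these constants. There are polynomially many such traces at each vertex. If two constant matches have the same trace at $t$, then using the first inside the subtree of $t$ and the second outside gives another constant match. We call this operation *splicing*.

**Ports.** The *ports* of a vertex $t$ are its cells and, if $t$ is not the root, one pair $(t,s)$ for each possible trace $s$ of a constant match. The *bag* $B_t$ consists of the ports of $t$ and of its children. Bags have polynomial size, and a port lies in one bag or in two adjacent bags. Every cell shares a bag with all of its sources.

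For a constant match $\mu$, let $X(\mu)$ be the set of cells of $y$ and $z$. Let $Z(\mu)$ consist of $X(\mu)$ and all ports $(t,s)$ such that $s$ is the trace of $\mu$ at $t$ and $X(\mu)$ has cells both inside and outside the subtree of $t$. Following paths in the tree shows that $Z(\mu)$ is connected under the relation of sharing a bag.

In this subsection, a *link* is a pair of ports that share a bag. Given a set of links, a set of ports is *stable* if it contains both or neither end of each link, and contains a cell with sources whenever it contains all those sources. A subset of $B_t$ is *locally stable* if it meets those of these conditions that lie within $B_t$.

**Definition 6.** A *certificate* consists of:

- a set of active nodes that includes the roots of $F$;
- a set of links;
- for each value $a$ of $D$, a stable set $Y_a$ containing the cells seeded with $a$;
- for each vertex $t$, a family $\mathcal C_t$ of locally stable subsets of $B_t$ that contains $B_t$ and is closed under intersection.

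For adjacent $t$ and $t'$, the families $\mathcal C_t$ and $\mathcal C_{t'}$ must have the same projection onto $B_t\cap B_{t'}$.

A certificate determines where each value-null $n$ goes. At the vertex $t_0$ where $n$ is born, let $P_{t_0}$ be the least member of $\mathcal C_{t_0}$ containing the cells seeded with $n$. Moving away from $t_0$ along an edge from $t$ to $t'$, let $P_{t'}$ be the least member of $\mathcal C_{t'}$ containing $P_t\cap B_{t'}$. By the projection condition, $P_t$ and $P_{t'}$ agree on $B_t\cap B_{t'}$. Thus $Y_n=\bigcup_tP_t$ is stable.

The *state of the certificate* has the given active nodes and the equivalence $\approx$, and it puts $v$ in a cell $c$ when $c\in Y_v$. The certificate is *valid* if this state satisfies the following.

- **(V1)** For each constant match $\mu$, any two ports of $Z(\mu)$ that share a bag are linked.
- **(V2)** For each match of a shallow value-egd, the cells of $y$ and $z$ are pairwise linked. (They all lie in the root.)
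- **(V3)** Condition (C2) holds, and (C3) holds whenever both terms are core terms.
- **(V4)** $\mathbf T$ is not covered.

**Lemma 3.** *Suppose all non-shallow value-egds are safe. Then $\mathbf T$ is not covered in $S^*$ if and only if there is a valid certificate for some $\approx$.*

*Proof.* Let $S$ be the state of a valid certificate. We show that $S\cap S^*$ is closed. Stability gives (C1). Conditions (C2) and (C3) follow from (V3) and Lemma 1(c). Condition (V2) gives (C4) for shallow egds. A match of a non-shallow egd in $S\cap S^*$ has constant witnesses for its repeated variables, by safety and Lemma 1(b). By (V1) and the connectedness of $Z(\mu)$, its cells for $y$ and $z$ agree in $S$, as they do in $S^*$. Hence $S^*\subseteq S$, and (V4) shows that $S^*$ does not cover $\mathbf T$.

Conversely, suppose that $S^*$ does not cover $\mathbf T$. Take its active nodes and its equivalence. Take exactly the links that (V1) and (V2) demand for the constant matches and matches of $S^*$.

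By Lemma 1(a), every constant match $\mu$ extends to a match, so the cells of $X(\mu)$ have a common content. Give this content to all ports of $Z(\mu)$, and give the empty set to the remaining ports of the form $(t,s)$. This is well defined. Indeed, if $(t,s)$ lies in both $Z(\mu)$ and $Z(\mu')$, splicing at $t$ gives a constant match that equates a cell of $X(\mu)$ with a cell of $X(\mu')$. It follows that, for every $v$, the set $W_v$ of ports whose content includes $v$ is stable.

Put $Y_a=W_a$ for constants, and $\mathcal C_t=\{Y\cap B_t: Y\text{ stable}\}$. This is a certificate. For a null $n$, let $Y$ be the least stable set containing the cells seeded with $n$. We show, by induction on the distance from $t_0$, that $P_t=Y\cap B_t$.

This is clear at $t_0$. For a step from $t$ to $t'$, minimality gives $P_{t'}\subseteq Y\cap B_{t'}$. Write $P_{t'}=Y'\cap B_{t'}$ with $Y'$ stable. The sets $Y$ and $Y'$ agree on $B_t\cap B_{t'}$. Use $Y$ on the bags on the $t$-side of the edge, and $Y'$ on the other bags. The result is stable, because each condition lies within a bag, and it contains the cells seeded with $n$. It therefore contains $Y$, which gives the reverse inclusion.

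Thus $Y_n=Y\subseteq W_n$. The state of the certificate is contained in $S^*$ and has the same active nodes and equivalence. Conditions (V1)–(V4) follow. ∎

**Lemma 4.** *Existence of a valid certificate is decidable in time $2^{2^{\mathrm{poly}(N)}}$. If the tgds are copying, Lemma 3 remains true for a subclass of certificates whose existence is decidable in time $2^{\mathrm{poly}(N)}$.*

*Proof.* Label each vertex with the part of the certificate that concerns it and its bag. There are $2^{2^{\mathrm{poly}(N)}}$ labels. Definition 6 imposes only conditions between a vertex and its children.

A violation of (V1)–(V4) is witnessed on a finite prefix of the tree, namely one that contains the offending match and the birth vertices of its null witnesses. A nondeterministic bottom-up automaton can guess and check such a violation. Its transitions read the labels of a vertex and its children, and it is idle outside the prefix. Its state at $t$ records:

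- the condition and the rule or query concerned, the trace of the placement, and the atoms placed at $t$ itself;
- for each witness, either the constant or, for a null, the set $P_t$ and whether the null is born in the subtree of $t$;
- whether the missing link or inactive child, if one is needed, has been found.

The automaton checks entity joins by comparing traces. It checks the definition of $P_t$ along each edge, in the direction indicated by the birth bit, and checks each witness at the cells where it is needed. For (V1), the states of $t$ and its children determine $Z(\mu)\cap B_t$. For (V3) and (V4), the traces at the root identify every variable whose class is a core class. The value components of $\mathbf T$ are checked against the sets $Y_a$. The automaton has $m=2^{\mathrm{poly}(N)}$ states.

Add to each non-root label a set $Q_t$ of automaton states. Require $Q_t$ to contain the idle state and every state obtainable from states in the children's sets. Require that no accepting transition is possible at the root. Such sets exist exactly when there is no violation: they must contain all reachable states, and the sets of reachable states satisfy the closure requirement. This multiplies the number of labels by $2^m$, and all conditions are now local.

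The subtree at a non-root vertex is determined by the vertex's *sort*, which consists of its tgd and the pattern of equivalences among its terms. There are boundedly many sorts. Repeatedly delete a pair (sort, label) if the children cannot be given surviving labels that satisfy the local conditions. The remaining pairs are exactly those that extend to the whole subtree. Finally, try all labelings of the root and its $O(N)$ children. The total time is doubly exponential.

Now let the tgds be copying. Every cell has at most one source, so the stable sets are the upward closed sets of a reachability preorder. Each family $\mathcal C_t$ built in Lemma 3 then consists of the upward closed sets of a preorder on $B_t$. We restrict certificates to such families, which have descriptions of polynomial size.

For these certificates, $P_{t'}$ is the upward closure of $P_t\cap B_{t'}$. Membership of a null in a cell is thus witnessed by one port per vertex on the path from its birth vertex. In place of $P_t$, the automaton stores one port for each occurrence of the variable. Then $m$ is polynomial, and there are $2^{\mathrm{poly}(N)}$ labels. ∎

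There are $2^{\mathrm{poly}(N)}$ choices of $\mathbf T$ and $\approx$. Trying all of them and keeping the maximal covered tuples proves Theorem 1(2).

## 6 Lower Bounds

### 6.1 Safe egds

We simulate alternating programs whose registers hold sets. In the doubly exponential case, a program first manufactures exponentially many nulls and then uses them as tape addresses.

**Programs.** There are six registers $X_1,\dots,X_6$. The *operands* are the registers and three symbols $\mathit{Meet}$, $\mathit{New}$, and $\mathit{In}$. An *operation* $o$ assigns a set $o(X)$ of operands to each register $X$. Let $O$ consist of all operations and five additional copies of the identity operation, named $\mathit{test},\mathit{or}_0,\mathit{or}_1,\mathit{and}_0,\mathit{and}_1$.

A *program* has finitely many labels, among them an initial label and some final labels. It has a partial function $\mathit{next}_o$ on labels for each $o\in O$. It also has finitely many *stores*, and partial functions $\mathit{reads}$ and $\mathit{writes}$ from labels to stores.

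Its *run* gives labels to some words $w\in O^*$. It gives a set of *tokens* to each store, and to each operand at each word. It is the least such assignment that satisfies the following.

- $\mathit{New}(w)$ consists of a token private to $w$, and $\mathit{Meet}(w)=X_1(w)\cap X_2(w)$.
- $X(wo)$ contains $U(w)$ for every $U\in o(X)$.
- The empty word has the initial label.
- If $w$ has label $p$, then $wo$ has label $\mathit{next}_o(p)$ when this is defined. For $o=\mathit{test}$, this also requires $\mathit{Meet}(w)\ne\emptyset$.
- If $w$ has label $p$, then $\mathit{In}(w)$ contains the store $\mathit{reads}(p)$, and the store $\mathit{writes}(p)$ contains $X_1(w)$, when these are defined.

Stores are thus shared by all branches. Acceptance is defined inductively. A word accepts if it has a final label, if both of its $\mathit{and}$-successors accept, or if one of its other successors accepts. The program accepts if the empty word does.

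In the *plain* variant, each store initially holds one private token, nothing is written, and operations do not use $\mathit{Meet}$ or $\mathit{New}$. Tests remain available.

**Lemma 5.** *Acceptance is EXPTIME-hard for plain programs and 2EXPTIME-hard for general programs.*

*Proof.* Alternating polynomial and exponential space equal EXPTIME and 2EXPTIME, respectively (Chandra, Kozen, and Stockmeyer 1981). Fix an alternating machine with a binary tape and binary branching. Labels record its state, and the $\mathit{or}$ and $\mathit{and}$ operations reproduce its branching. Registers $X_1$ and $X_2$ serve as arguments for tests, intersections, and writes. To *read* a bit, the program guesses it by an $\mathit{or}$ step and performs a test that only the correct guess passes.

For space $n$, use one store for each pair of a position and a bit. Register $X_3$ holds the $n$ tokens that describe the tape, and the label records the head position. To simulate a step, read every position by testing $X_3$ against the stores. Accumulate the tokens of the new tape in an initially empty $X_4$, and then copy $X_4$ to $X_3$. This is a plain program of polynomial size.

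For space $2^n$, use stores $G_{i,b}$ and $H_{i,b}$ for $1\le i\le n$ and $b\in\{0,1\}$. The program first writes a different new token to each $G_{i,b}$. It then branches by $\mathit{or}$ into a generator and a simulator.

The generator chooses $\beta\in\{0,1\}^n$ bit by bit, accumulating the stores $G_{i,\beta_i}$ in $X_3$. After all $n$ choices it puts a new token $\tau_\beta$ in $X_4$. For each $i$, it reads $\beta_i$ back from $X_3$ and writes $X_4$ to $H_{i,\beta_i}$. It then stops without accepting. There are no other writes, so

$$H_{i,b}=\{\tau_\beta:\beta_i=b\}.$$

The simulator keeps $X_3=\{\tau_\beta\}$, where $\beta$ is the head position. Registers $X_4$ and $X_5$ hold the tokens of the positions that contain $0$ and $1$. It starts with $X_3=\bigcap_iH_{i,0}$, $\ X_4=H_{1,0}\cup H_{1,1}$, and $X_5=\emptyset$. It reads the scanned symbol by testing $X_3$ against $X_4$ or $X_5$, and reads $\beta_i$ by testing $X_3$ against $H_{i,b}$.

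To write a symbol, it builds $\bigcup_iH_{i,1-\beta_i}$ in $X_6$. This set contains all address tokens except $\tau_\beta$. It intersects $X_4$ and $X_5$ with $X_6$, and adds $X_3$ to the appropriate one.

To move the head to $\beta'=\beta\pm1$, it reads the bits of $\beta$ starting from the least significant, keeps the carry in the label, and builds $\bigcap_iH_{i,\beta'_i}$ in $X_6$. It then copies $X_6$ to $X_3$.

With these routines the simulator writes the input on the tape and runs the machine. The program has size polynomial in $n$ and the length of the input. ∎

*Proof of Theorem 1(3) and (4).* Labels are represented by values, and stores by entities. The database lists the program in relations $\mathit{Next}_o$, $\mathit{Reads}$, $\mathit{Writes}$, and $\mathit{Final}$. It also contains $C(e_0)$, $\mathit{Top}(1)$, the atom $\mathit{Lab}(e_0,p_0)$ for the initial label $p_0$, and an atom $\mathit{Store}(s,c_s)$ with a private value $c_s$ for each store.

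For all $o\in O$ and $U\in\{X_1,\dots,X_6,\mathit{New},\mathit{In},\mathit{Lab},\mathit{Acc}\}$, take the tgds

$$C(e)\to\exists e'\,R_o(e,e'),\qquad R_o(e,e')\to C(e'),\qquad C(e)\to\exists v\,U(e,v),$$

where $e$ and $e'$ are entity-variables and $v$ is a value-variable.

We write $U(e)\Rightarrow\psi$ for the two rules $U(e,v)\to U'(e,v)$ and $U'(e,y)\wedge\psi\to y=z$, where $U'$ is fresh for each use of this notation. They pass the content of $U$ to the cell of $z$ in $\psi$, and nothing flows back to $U$. The TBox contains:

1. $U(e)\Rightarrow R_o(e,e')\wedge X(e',z)$, whenever $U\in o(X)$.
2. $X_1(e)\Rightarrow\mathit{Lab}(e,p)\wedge\mathit{Writes}(p,s)\wedge\mathit{Store}(s,z)$.
3. $\mathit{Lab}(e,p)\wedge\mathit{Reads}(p,s)\wedge\mathit{Store}(s,y)\wedge\mathit{In}(e,z)\to y=z$.
4. $\mathit{Lab}(e,p)\wedge\mathit{Next}_o(p,y)\wedge R_o(e,e')\wedge\mathit{Lab}(e',z)\to y=z$, with the additional body atom $\mathit{Meet}(e,u)$ if $o=\mathit{test}$.
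5. $C(e)\to\exists u,v,v'\,M(e,u,v,v')$ and $M(e,v,v,v)\to\mathit{Meet}(e,v)$.
6. $X_1(e)\Rightarrow M(e,z,v,v')$, $\ X_2(e)\Rightarrow M(e,u,z,v')$, and $\mathit{New}(e)\Rightarrow M(e',u,v,z)$.
7. $\chi\wedge\mathit{Acc}(e,y)\wedge\mathit{Top}(z)\to y=z$, for each of the following $\chi$:
   - $\mathit{Lab}(e,p)\wedge\mathit{Final}(p)$;
   - $R_{\mathit{and}_0}(e,e')\wedge\mathit{Acc}(e',1)\wedge R_{\mathit{and}_1}(e,e'')\wedge\mathit{Acc}(e'',1)$;
   - $R_o(e,e')\wedge\mathit{Acc}(e',1)$, for every other $o$.

The tgds are linear. The egds are safe, because $p$ always occurs in the first position of a program relation, which is unaffected. The query is $\mathit{Acc}(e_0,1)$.

The terms of $F$ correspond to the words in $O^*$. Call the nulls born in $\mathit{New}$ cells *tokens*. An induction on derivations shows that the $\mathit{Lab}$ cells of $w$ can contain only the label obtained by following $\mathit{next}$ along $w$. Consequently, Rules 2–4 merge each generated cell with at most one database cell, and distinct database cells are never merged.

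Rule 6 gives the last cells of all $M$ slots a common content. It consists of all tokens and the nulls born in those last cells. The latter nulls can reach a register only through $\mathit{Meet}$, for which they would already have to be in a register. So they never do. Hence the $\mathit{Meet}$ cell of $w$ holds exactly the tokens common to $X_1$ and $X_2$, and its node is active exactly when there is such a token.

Restricted to tokens and labels, the closure conditions for Rules 1–6 are now precisely the conditions that define the run. Rule 7 puts $1$ in the $\mathit{Acc}$ cell of $w$ precisely when $w$ accepts. Lemmas 2 and 5 give part (3).

For plain programs, omit Rules 5 and 6 and the operations that use $\mathit{Meet}$ or $\mathit{New}$. Use the constants $c_s$ as tokens, and list them in a relation $\mathit{Tok}$. In Rule 4, replace $\mathit{Meet}(e,u)$ by $X_1(e,u)\wedge X_2(e,u)\wedge\mathit{Tok}(u)$. The egds remain safe, all tgds are DL-Lite inclusions, and the same correspondence gives part (4). ∎

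Since PTIME differs from EXPTIME, the TBox and query of part (4) have no rewriting into any language with polynomial data complexity.

### 6.2 Undecidability

*Proof of Theorem 1(5).* We adapt the classical use of word problems for dependencies. Fix a finitely presented semigroup with undecidable word problem (Post 1947), and adjoin an identity. Take the tgds $C(e)\to\exists e'\,R_a(e,e')$ and $R_a(e,e')\to C(e')$ for each generator $a$, and the tgd $C(e)\to\exists v\,V(e,v)$ with $v$ a value-variable. For each $a$, add

$$V(e_1,v)\wedge V(e_2,v)\wedge R_a(e_1,e_1')\wedge R_a(e_2,e_2')\wedge V(e_1',y)\wedge V(e_2',z)\to y=z.$$

For each defining relation $s=t$, add

$$R_s(e,e_1)\wedge R_t(e,e_2)\wedge V(e_1,y)\wedge V(e_2,z)\to y=z,$$

where $R_s$ abbreviates a path spelling $s$.

Given non-empty words $u$ and $u'$, let $D$ contain $C(e_0)$ and two otherwise disjoint paths from $e_0$ that spell them. Mark their ends by unary predicates $E$ and $E'$. The query is $\exists e,e',v\ E(e)\wedge E'(e')\wedge V(e,v)\wedge V(e',v)$.

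Every term $e$ has one $V$ cell, and a word $w(e)$ that spells its path from $e_0$. No cell has sources, so the contents in $S^*$ are pairwise equal or disjoint. We obtain a closed state by putting into the cell of $e$ the nulls of all terms whose words equal $w(e)$ in the semigroup. Equal contents in $S^*$ therefore imply equality in the semigroup.

Conversely, by the first egd and induction on length, terms with identical words have equal contents. Every word belongs to some term, so equality of contents induces an equivalence on words. It identifies $xs$ with $xt$ by the second egd, and it is a right congruence by the first. It thus contains equality in the semigroup. Hence the query is certain if and only if $u=u'$ in the semigroup. ∎

The last proof rests on the observation that one set containing every value can guard any rule.

*Proof of Theorem 1(6).* There are a fixed set $\Sigma$ of tgds and a fixed Boolean CQ $q$ for which classical entailment from a database is undecidable (Calì, Gottlob, and Kifer 2013). Constants can be replaced by unary predicates, so assume there are none. Give all positions the type value. Replace each $r:\phi(\mathbf x)\to\exists\mathbf y\,\psi$ by

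$$G_r(e,\mathbf x)\wedge\phi(\mathbf x)\to\exists\mathbf y\ \psi\wedge\bigwedge_{y\in\mathbf y}P(e,y),$$

where $e$ is an entity-variable. Add the tgds $P(e,v)\to G_r(e,v,\dots,v)$ and the egd in the statement. All tgds are guarded. Extend a non-empty database $D$ by $P(e_0,c)$ for each of its values $c$.

Suppose $q$ is not classically entailed. Let $\Delta$ be the domain of the classical chase of $D$, which is a countable model where $q$ fails. Replace its elements by singletons, and add $P([e_0],\Delta)$ and all facts $G_r([e_0],\Delta,\dots,\Delta)$. This is a solution in which $q$ fails.

Conversely, let $\mathcal I$ be a solution. By the egd there is exactly one $\Delta$ with $P([e_0],\Delta)\in\mathcal I$. Define a classical structure on $\Delta$ in which $R(a_1,\dots,a_n)$ holds if $\mathcal I$ has a fact $R(T_1,\dots,T_n)$ with $a_i\in T_i$ for all $i$. It contains $D$.

A classical match of $\phi$ extends to an assignment of the guarded body, because $\mathcal I$ has a fact that dominates $G_r([e_0],\Delta,\dots,\Delta)$. The corresponding assignment of the head retains the frontier elements. Its images for $\mathbf y$ lie in $\Delta$, because of the $P$ atoms. So the structure satisfies $\Sigma$. If $q$ is classically entailed, it holds in this structure, and hence in $\mathcal I$. ∎

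## 7 Related Work

The semantics and Fact 1 are due to Fagin et al. (2023). Merging by union goes back to Swoosh (Benjelloun et al. 2009) and to matching dependencies with matching functions (Bertossi, Kolahi, and Lakshmanan 2013). Bienvenu et al. (2023) treat cells as objects of local merges, over finite databases.

The closest work is that of Scafoglieri (2026), which also admits infinite universal solutions. It combines linear tgds with functional attributes and two-atom entity-egds. It requires that tgds do not interact with merges and that merges propagate acyclically. The tgds can then be applied first and the merges afterwards, which gives logarithmic space. Theorem 2 gives polynomial time for arbitrary linear tgds with arbitrary functional attributes, where merged sets may be copied, intersected, and merged again indefinitely.

Under the classical semantics, a common way to keep egds decidable is to prevent them from contributing consequences to consistent data (Calì, Lembo, and Rosati 2003; Calì, Gottlob, and Lukasiewicz 2012). Linear tgds alone are first-order rewritable, which contrasts with Theorem 1(3). Our forest and our affected positions adapt notions of Calì, Gottlob, and Kifer (2013). Theorem 2 is analogous to the bounded guard-depth property of Calì, Gottlob, and Lukasiewicz (2012).

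Following one marked element through a monadic fixpoint is the idea behind the queries of Rudolph and Krötzsch (2013). The gluing of our local families is the familiar passage from pairwise to global consistency on acyclic schemes (Beeri et al. 1983). Krötzsch, Marx, and Rudolph (2019) and Carral et al. (2019) obtain high data complexity by representing sets with nulls in a terminating chase. In our lower bounds the semantics supplies the sets, and the tgds are linear.

## 8 Conclusions and Future Work

For anchored TBoxes, query answering does not need a terminating chase, finite sets of values, or a separation between tgds and value merges. Partial materialization succeeds when non-shallow value-egds join only entities. Joins on constants preserve decidability at an exponential or doubly exponential cost, and joins on nulls can destroy it.

Our classification concerns classes of TBoxes, so an individual TBox may be easier than its class. We have not determined combined complexity, and the proof of Theorem 2 gives no practical bound on the depth. It also remains open which non-shallow entity-egds, such as the functional roles of Horn description logics, can be added without losing these bounds.
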